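\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}
\title{Mass-Preserving Gradient Tracking in Open Multi-Coalition Games: A Short Proof of Corrected Convergence Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the convergence of the Nash equilibrium seeking algorithm of Lei, Wang, Liu, Xiao and Zheng for open multi-coalition games. Their theorems for fixed and for diminishing stepsizes are both false as printed, as two quadratic examples show. Corrected versions of both are derived from one elementary inequality, for connected undirected graphs, globally Lipschitz gradients, and a game that is strongly monotone on its feasible box. Between membership changes, fixed stepsizes with arbitrary ratios and below an explicit threshold give exponential convergence, up to an explicit residual. The residual is zero if agents project their estimates of their own coalition, or if the equilibrium is interior. When it is not zero, no fixed stepsizes achieve convergence to the equilibrium. Nonsummable, square-summable stepsizes give exact convergence if their coalition averages are asymptotically proportional. This condition cannot be omitted, and it holds for both schedules considered in the original paper.
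\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{etworked} decision problems often combine cooperation with competition. In a multi-coalition game \cite{ye}, the members of each coalition minimize the sum of their private costs, and the coalitions play against one another. No agent knows the gradient of its coalition's cost, so algorithms for finding a Nash equilibrium (NE) commonly estimate it by gradient tracking \cite{nedic}. A convergence proof must then control the distance to the NE, the disagreement between agents, and the tracking error.

The usual tool is a system of linear inequalities. In \cite{meng}, an unconstrained game with a common stepsize was treated through the spectral radius of a $3\times3$ matrix. Pang and Hu \cite{pang} used three coupled inequalities for a different unconstrained algorithm, with stepsizes of small heterogeneity. The closest earlier work is that of Zimmermann et al.\ \cite{zim}. They studied projected gradient tracking with a common fixed stepsize and strong monotonicity on the whole space, through a contraction estimate and a $2\times2$ comparison system.

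Lei et al.\ \cite{lei} considered open games, in which agents enter and leave, with uncoordinated stepsizes. A departing agent passes its tracking surplus to its neighbors; related rules appear in open consensus \cite{hu} and open optimization \cite{tao}. Their main result is a convergence theorem in two parts. The fixed-stepsize part \cite[Theorem~2]{lei} rests on two nested spectral radius estimates. The diminishing-stepsize part \cite[Theorem~3]{lei} requires a further, longer Lyapunov argument.

Neither part can be proved at its printed strength, because both have counterexamples. This paper corrects the statements and proves them together. Its contributions are the following.
\begin{enumerate}
\item A single scalar inequality (Lemma~\ref{lem:key}) replaces the comparison matrices and the separate argument for diminishing stepsizes. It holds for small stepsizes, connected graphs and globally Lipschitz gradients, and needs strong monotonicity only on the feasible set. Its proof uses no spectral radius and no bound on the iterates.

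\item Under these assumptions, Theorem~\ref{thm:fixed} gives an explicit stepsize range and error bound for fixed stepsizes of any heterogeneity, and determines when the limit is the NE. Theorem~\ref{thm:dim} gives the conclusion of \cite[Theorem~3]{lei} under one added hypothesis on the coalition averages of the stepsizes. The result for the exponential-interval schedule \cite[Corollary~2]{lei} follows with no added stepsize hypothesis.

\item Two examples show that the printed stepsize range and error bound must be changed, and that the added hypothesis cannot be omitted.
\end{enumerate}

The individual tools are known. The orthogonal splitting into consensus and disagreement is used for games in \cite{bianchi}. The three-point inequality for projections is classical; see \cite{tat} for its use in distributed NE seeking. Conditions on the gap between the players' stepsizes appear in \cite{kannan,yousefian}, and the change of variables in Lemma~\ref{lem:scale} is ordinary diagonal preconditioning. The simplification comes from keeping the negative term in the projection inequality, which pays for the tracking error, and then treating all network errors as one number.

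Section II fixes notation, and Sections III and IV describe the game and the algorithm. Section V states the results, Section VI gives the counterexamples, and Section VII concludes. The Appendix contains the proofs.

\section{Preliminaries}
\subsection{Notations}
The symbols $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ denote the Euclidean norm and inner product for vectors, and the Frobenius ones for matrices. The spectral norm is $\|\cdot\|_2$ and the spectral radius is $\rho(\cdot)$. The all-ones vector is $\one$, and $\mathrm{Proj}_K$ is the projection onto a closed convex set $K$. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. When the time $t$ is omitted, a superscript $+$ indicates time $t+1$.

\section{Problem formulation}
\subsection{Open Multi-Coalition Game Model}
The model is that of \cite{lei}. Membership changes at instants $0\le t_1<t_2<\cdots$. An entering agent counts as new. Unless its whole coalition disappears, a departing agent has an intra-coalition neighbor that stays.

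Fix one interval $[t_\iota,t_{\iota+1}]$, of length $\kappa$, and omit $\iota$ from the data of the game. Values at $t_\iota$ are taken after the membership change, and values at $t_{\iota+1}$ before the next one. The limit $\kappa\to\infty$ thus amounts to letting $t\to\infty$ with no further change.

The agents $1,\dots,n$ are partitioned into coalitions $\V_1,\dots,\V_N$ of sizes $n_1,\dots,n_N$. Agent $a$ chooses a number in a nonempty compact interval $\Omega_a$, and has a cost $f_a$ depending on the profile $x\in\Omega=\prod_a\Omega_a$. Coalition $i$ minimizes $\sum_{a\in\V_i}f_a$ over the coordinates in $\V_i$, and $\nabla_i$ is the gradient in those coordinates. An NE is a profile in $\Omega$ at which every coalition attains its minimum, given the other coordinates.

\subsection{Communication Mechanism}
State estimates travel on an undirected graph $\mathcal G$ on all agents. Gradient estimates travel on undirected graphs $\mathcal G_i$ on the sets $\V_i$. Edge weights lie in $(0,1]$, and the Laplacians are $L$ and $L_i$. For a parameter $\varepsilon>0$, put
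\[
P=I-\varepsilon L,\qquad \hat P=\mathrm{blk}\{I-\varepsilon L_i\},\qquad
\phi=\tfrac1n\one\one^\top,\qquad \hat\phi=\mathrm{blk}\{\tfrac1{n_i}\one\one^\top\},
\]
where $\mathrm{blk}$ forms a block diagonal matrix. Let $\sigma=\|P-\phi\|_2$ and $\hat\sigma=\|\hat P-\hat\phi\|_2$.

\section{Distributed algorithm}
We recall the algorithm of \cite{lei} in matrix form. Agent $a\in\V_i$ evaluates a local gradient $q_a:\R^n\to\R^{\V_i}$, which equals $\nabla_if_a$ on $\Omega$. It stores an estimate $y_a\in\R^n$ of the profile, a tracker $s_a\in\R^{\V_i}$, and its last evaluated gradient $\hat q_a$. Entries that it does not yet store count as zero. Coordinates of departed agents do not affect the others and are ignored.

Let $Y$, $S$, $\hat Q$ and $Q(Y)$ be the $n\times n$ matrices with rows $y_a$, $s_a$, $\hat q_a$ and $q_a(y_a)$. The last three are padded with zeros and are block diagonal. The diagonal of $Y$ is the profile actually played. Let $H(t)=\mathrm{diag}\{\eta_a(t)\}$ collect the positive stepsizes.

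\textbf{Initialization layer:} At its entry time $T_a$, agent $a$ chooses any $y_a$ and sets $s_a=\hat q_a=q_a(y_a)$.

\textbf{State update layer:} For $t_\iota\le t<t_{\iota+1}$,
\begin{equation}\label{eq:Y}
Y^+=\Pi(PY-HS).
\end{equation}
Here $\M$ is a set of positions containing the diagonal. The map $\Pi$ projects each entry in a position $(a,m)\in\M$ onto $\Omega_m$ and leaves the other entries unchanged.

\textbf{Gradient estimation layer:} At $t_\iota$, each departing agent splits its surplus $s_a-\hat q_a$ equally among its remaining intra-coalition neighbors, who add their shares to their trackers. Then, for $t_\iota\le t<t_{\iota+1}$,
\begin{equation}\label{eq:S}
S^+=\hat PS+Q(Y^+)-\hat Q,\qquad \hat Q^+=Q(Y^+).
\end{equation}
Thus $\hat Q=Q(Y)$ for $t>t_\iota$. At $t_\iota$ the costs may have changed, and we write $J=\|Q(Y(t_\iota))-\hat Q(t_\iota)\|$ for the jump.

\begin{remark}
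Two choices of $\M$ occur in \cite{lei}. Its Algorithm~1 uses the \emph{diagonal rule}, in which $\M$ is the diagonal. Its appendix analyzes the \emph{coalition rule} $\M=\bigcup_i\V_i\times\V_i$, which is also the rule in \cite{zim}. The results below cover both.
\end{remark}

\section{Convergence analysis}
We first state the conservation law and the key inequality, and then treat fixed and diminishing stepsizes in turn. Let $g:\R^n\to\R^n$ have the blocks $g_i=\sum_{a\in\V_i}q_a$.

\begin{assumption}\label{as:1}
The costs are continuously differentiable, each $q_a$ is $\beta$-Lipschitz on $\R^n$, and $\ip{g(x)-g(y)}{x-y}\ge\alpha\|x-y\|^2$ for all $x,y\in\Omega$, where $\alpha,\beta>0$.
\end{assumption}
\begin{assumption}
The graphs $\mathcal G,\mathcal G_1,\dots,\mathcal G_N$ are connected.
\end{assumption}
\begin{assumption}\label{as:3}
The population never exceeds $n_{\rm tal}$, and $\varepsilon<1/n_{\rm tal}$.
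\end{assumption}

\begin{remark}
In \cite{lei} the Lipschitz condition is stated on $\Omega$. However, the algorithm evaluates gradients outside $\Omega$, and the proofs there apply the condition at those points. Assumption~\ref{as:1} with $q_a=\nabla_if_a$ makes this use explicit. If the condition is known only on $\Omega$, all results below hold with $q_a=\nabla_if_a\circ\mathrm{Proj}_\Omega$.
\end{remark}

Since $0\preceq L\preceq nI-\one\one^\top$, and likewise for $L_i$, the assumptions give $0\preceq P,\hat P\preceq I$ and $\sigma,\hat\sigma<1$. The map $g$ is $n\beta$-Lipschitz, so $\alpha\le n\beta$ unless $\Omega$ is a point; in that case we choose $\alpha\le n\beta$.

A continuous strongly monotone map on a nonempty closed convex set has exactly one solution of its variational inequality \cite[Theorem~2.3.3]{fp}. Each coalition cost is convex on $\Omega$ in the coalition's own coordinates, so this solution is the unique NE $x^*$. As $\Omega$ is a box,
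\begin{equation}\label{eq:vi}
[g(x^*)]_m\,(z-x_m^*)\ge0\qquad\text{for all $m$ and all } z\in\Omega_m.
\end{equation}

The conservation law is \cite[Theorem~1]{lei}. We reprove it for completeness.

\begin{theorem}\label{thm:mass}
For the algorithm of Section IV, $\hat\phi S(t)=\hat\phi\hat Q(t)$ at all times. In particular, $\hat\phi S(t)=\hat\phi Q(Y(t))$ for $t_\iota<t\le t_{\iota+1}$.
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

Put $X^*=\one x^{*\top}$ and $G^*=\hat\phi Q(X^*)$. Then $G^*_{am}=[g(x^*)]_m/n_i$ for $a,m\in\V_i$, and all other entries are zero. The part of $G^*$ that the projection does not act on has size
\[
\chi=\Big(\sum_{(a,m)\notin\M}(G^*_{am})^2\Big)^{1/2}.
\]
Under the coalition rule, $\chi=0$ always. Under the diagonal rule, $\chi=0$ exactly when $g_i(x^*)=0$ for every coalition with at least two members, as happens at an interior NE.

Define the network constants
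\begin{equation}\label{eq:const}
\gamma=\frac{1-\sigma^2}{n},\qquad \lambda=\frac{\gamma(1-\hat\sigma)}4,\qquad \omega=\frac{\gamma(1-\hat\sigma)^2}8,
\end{equation}
and the errors
\[
E=\|Y-X^*\|,\qquad c=\beta^{-1}\|S-\hat\phi S\|,\qquad U=E^2+\lambda c^2 .
\]
Thus $\sqrt U$ is a weighted norm of the error vector $e=(E,\beta c)^\top$ of \cite{lei}. Finally, let
\[
\eta_{\max}=\max_a\eta_a,\qquad \bar\eta_i=\frac1{n_i}\sum_{a\in\V_i}\eta_a,\qquad
h=\max_i\bar\eta_i,\qquad h_{\min}=\min_i\bar\eta_i,\qquad d=h-h_{\min}.
\]
Note that $h\le\eta_{\max}\le nh$.

\begin{lemma}\label{lem:key}
Let Assumptions \ref{as:1}--\ref{as:3} hold. At any time $t_\iota<t<t_{\iota+1}$ at which $\eta_{\max}^2\le\omega\alpha h/(10n\beta^2)$,
\begin{equation}\label{eq:key}
U^+\le\Big(1-\frac{\alpha h}{2n}+2n\beta d\Big)U+\frac{4\chi^2\eta_{\max}^2}{\omega}.
\end{equation}
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

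For fixed stepsizes, a change of units in each coalition makes $d=0$. This gives the corrected form of \cite[Theorem~2]{lei}.

\begin{theorem}\label{thm:fixed}
Let Assumptions \ref{as:1}--\ref{as:3} hold, let the stepsizes be fixed, and put $\vartheta=h/h_{\min}$. If
\begin{equation}\label{eq:step}
\eta_{\max}^2\le\frac{\omega\alpha h_{\min}}{10\,n\vartheta^2\beta^2},
\end{equation}
then
\begin{equation}\label{eq:bound}
\sqrt{U(t_{\iota+1})}\le\vartheta\Big(1-\frac{\alpha h_{\min}}{2n}\Big)^{\frac{\kappa-1}2}
\Big(4\sqrt{U(t_\iota)}+\frac{J+\chi}\beta\Big)
+\chi\,\eta_{\max}\sqrt{\frac{8n\vartheta^3}{\omega\alpha h_{\min}}}.
\end{equation}
In particular, if \eqref{eq:step} holds and $\chi=0$, then $e(t_{\iota+1})\to0$ exponentially as $\kappa\to\infty$. If $\chi>0$, then $E(t_{\iota+1})\not\to0$ for every choice of fixed positive stepsizes.
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

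Condition \eqref{eq:step} does not restrict the ratios of the stepsizes. Any positive stepsizes satisfy it after multiplication by a small common factor.

\begin{remark}\label{rem:sharp}
The order of the rate cannot be improved. Take one coalition, $f_a=\|x\|^2/2$, $\Omega=[-1,1]^n$, a common stepsize $\eta<1$, and equal initial estimates in $\Omega$. Then $\alpha=n$ and $E^+=(1-\alpha\eta/n)E$.

If $\chi=0$ and $g$ is $\alpha$-strongly monotone on all of $\R^n$, then Lemma~\ref{lem:key} and Theorem~\ref{thm:fixed} also hold with $\gamma=1-\sigma^2$ in \eqref{eq:const}, as shown in the Appendix. For a common stepsize, \eqref{eq:step} then reads
\[
\eta\le\frac{(1-\sigma^2)(1-\hat\sigma)^2\alpha}{80\,n\beta^2}.
\]
By Example~\ref{ex:1}, the factor $1/n$ here cannot be replaced by one of larger order.
\end{remark}

We turn to diminishing stepsizes. The first assumption below is that of \cite{lei}, and the second is the added hypothesis.

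\begin{assumption}\label{as:4}
Each sequence $\eta_a(t)$ is non-increasing, with $\sum_t\eta_a(t)=\infty$ and $\sum_t\eta_a(t)^2<\infty$.
\end{assumption}
\begin{assumption}\label{as:5}
The coalition averages are asymptotically proportional, in the following sense. There are constants $\theta_i>0$ and a summable sequence $\xi(t)\ge0$ such that
\[
\max_i\frac{\bar\eta_i(t)}{\theta_i}-\min_i\frac{\bar\eta_i(t)}{\theta_i}\le\xi(t)+o(\eta_{\max}(t))\qquad(t\to\infty).
\]
\end{assumption}

\begin{theorem}\label{thm:dim}
Under Assumptions \ref{as:1}--\ref{as:5}, $\lim_{\kappa\to\infty}U(t_{\iota+1})=0$, whatever the value of $\chi$. In particular, $E(t_{\iota+1})\to0$.
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

Assumption~\ref{as:5} says nothing about ratios within a coalition, and it is automatic when $N=1$. It also holds when all agents follow one schedule, each with its own scale and its own clock.

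\begin{corollary}
Let Assumptions \ref{as:1}--\ref{as:3} hold, and let $\eta_a(t)=\eta_a^0\,\psi(t-T_a)$ with $\eta_a^0>0$. If $\psi$ is positive, non-increasing, nonsummable and square-summable, then $\lim_{\kappa\to\infty}E(t_{\iota+1})=0$. This covers the classical schedule $\psi(k)=1/(k+1)$ and the exponential-interval schedule $\psi(k)=\ell^{-\lfloor\log_\ell(k+1)\rfloor}$, $\ell>1$, of \cite{lei}.
\end{corollary}
\begin{proof}
Let $\theta_i$ be the average of $\eta_a^0$ over $\V_i$, and let $T=\max_aT_a$. For $t\ge T$ we have $\psi(t)\le\bar\eta_i(t)/\theta_i\le\psi(t-T)$. The sum of $\xi(t)=\psi(t-T)-\psi(t)$ telescopes to at most $T\psi(0)$, so Theorem~\ref{thm:dim} applies. The exponential-interval schedule is non-increasing and lies between $1/(k+1)$ and $\ell/(k+1)$.
\end{proof}

\section{Counterexamples}
Both examples use one game, with no membership change after initialization. There are two coalitions of $n/2$ agents, with profiles $x^{(1)}$ and $x^{(2)}$. All graphs are complete with unit weights, and $n_{\rm tal}=n$, $\varepsilon=1/(2n)$, $\Omega=[-1,1]^n$. For $0<\delta\le1$, let
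\[
f_a=\tfrac\delta2\|x^{(1)}\|^2+\ip{x^{(1)}}{x^{(2)}}\quad(a\in\V_1),\qquad
f_a=\tfrac\delta2\|x^{(2)}\|^2-\ip{x^{(1)}}{x^{(2)}}\quad(a\in\V_2).
\]
With $q_a=\nabla_if_a$, Assumption~\ref{as:1} holds on all of $\R^n$ for $\beta=2$ and any $0<\alpha\le n\delta/2$. Also $x^*=0$ and $\chi=0$.

Give every agent of $\V_1$ the estimate $(p_1\one,v_2\one)$, and every agent of $\V_2$ the estimate $(v_1\one,p_2\one)$. While the projection is inactive, this form is preserved, $S=Q(Y)$, and
\begin{equation}\label{eq:red}
p_i^+=\tfrac34p_i+\tfrac14v_i-\bar\eta_iF_i,\qquad v_i^+=\tfrac14p_i+\tfrac34v_i,\qquad
F_1=\delta p_1+v_2,\quad F_2=\delta p_2-v_1,
\end{equation}
provided all members of $\V_i$ use the stepsize $\bar\eta_i$. The solutions of \eqref{eq:red} below stay in $[-1,1]^4$, so they are trajectories of the algorithm under either projection rule.

\begin{example}[Fixed stepsizes]\label{ex:1}
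For a common stepsize $\eta$ and $n_{\rm tal}=n$, \cite[Theorem~2]{lei} asserts that $\|e(t_{\iota+1})\|\le C\|\hat\Gamma^{\kappa-1}\|$ with $C$ independent of $\kappa$, where
\[
\Gamma=\begin{bmatrix}1+\eta^2\beta^2-\frac{2\alpha\eta}{\sqrt n}&\beta\eta(1+\sigma)\\ \beta\eta(1+\sigma)&(\sigma+\beta\eta)^2\end{bmatrix},\qquad
\hat\Gamma=\begin{bmatrix}\varrho&\eta\\ \beta(1+\varrho)&\hat\sigma+\beta\eta\end{bmatrix},\qquad \varrho=\sqrt{\rho(\Gamma)}.
\]
It also asserts exponential convergence whenever
\begin{equation}\label{eq:old}
\eta<\min\Big\{\frac{\sqrt n}{2\alpha},\ \frac{\alpha(1-\sigma)}{\beta^2\sqrt n},\ \sqrt{\frac{1-\sigma^2}{2\beta^2}},\ \frac{(1-\hat\sigma)(1-\varrho)}{4\beta},\ \frac{(1-\sigma^2)\alpha}{2\beta((1+\sigma)\beta\sqrt n+\sigma\alpha)}\Big\}.
\end{equation}
We use $\sigma=\|P-\phi\|_2$, as in the proof given there. The statement there prints $\|I-\phi\|_2$, which equals $1$ and would make \eqref{eq:old} impossible to satisfy.

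Take $\eta=1/100$. In the complex variables $p=p_1+\mathrm ip_2$ and $v=v_1+\mathrm iv_2$, recursion \eqref{eq:red} multiplies $(p,v)^\top$ by
\[
A_\delta=\begin{bmatrix}\frac34-\eta\delta&\frac14+\mathrm i\eta\\[2pt] \frac14&\frac34\end{bmatrix}.
\]
The eigenvalue $(3+\sqrt{1+4\mathrm i\eta})/4$ of $A_0$ has real part greater than $1$. The absolute row sums of $A_1$ are at most $1$. By continuity, $\rho(A_\delta)=1$ for some $\delta\in(0,1]$, which does not depend on $n$. Start from a unit eigenvector whose eigenvalue has modulus $1$. Then $|p|^2+|v|^2=1$ forever, and so
\[
E(t)=n/2\qquad\text{for all }t.
\]

Now choose an even $n\ge(80/\delta)^2$, so that $\alpha=40\sqrt n$ is admissible. We have $\sigma=1/2$, $\hat\sigma=3/4$ and
\[
\Gamma=\begin{bmatrix}0.2004&0.03\\0.03&0.2704\end{bmatrix},
\]
whence $\varrho<0.6$. The five terms in \eqref{eq:old} are $1/80$, $5$, $\sqrt{3/32}$, a number above $1/80$, and $15/46$. So \eqref{eq:old} holds. Moreover, $\hat\Gamma(1,20)^\top\le0.93\,(1,20)^\top$ entrywise, so $\hat\Gamma^{\kappa-1}\to0$. Both the asserted bound and the asserted convergence fail.

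For every even $n\ge4$, the same trajectory has $\sigma=1/2$ and $\hat\sigma=3/4$, and the choice $\alpha=n\delta/2$ gives $\alpha/(n\beta^2)=\delta/8$. None of these numbers depends on $n$, which proves the last claim of Remark~\ref{rem:sharp}.
\end{example}

\begin{example}[Diminishing stepsizes]
We show that Assumptions \ref{as:1}--\ref{as:4} do not imply $E\to0$, contrary to \cite[Theorem~3]{lei}. Take $n=2$ and $\delta=1/10$, and start at $p_i=v_i=1/2$. For $z_i=(p_i+v_i)/2$ and $w_i=(p_i-v_i)/2$, recursion \eqref{eq:red} becomes
\[
z_i^+=z_i-\tfrac12\eta_iF_i,\qquad w_i^+=\tfrac12w_i-\tfrac12\eta_iF_i.
\]
Divide time into phases $k=1,2,\dots$. Agent $1$ is \emph{fast} in odd phases and agent $2$ in even phases; the other agent is \emph{slow}. In phase $k$, the fast agent uses the stepsize $100^{-k}$ and the slow agent uses $100^{-k-1}$. The phase ends as soon as the fast agent's $z_i$ has changed sign and has modulus at least $1/2$. This defines two deterministic non-increasing stepsize sequences.

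As long as $|z_1|,|z_2|\le0.6$, induction gives $|w_i|\le0.01$ and $|F_i|\le1$. We claim that each phase starts with the fast $|z_i|$ in $[0.4,0.6]$ and the slow one in $[0.5,0.505]$, and that the two signs then agree exactly when $k$ is odd. This is true for $k=1$. Suppose it is true for phase $k$.

While the slow $|z_i|$ stays in $[0.4,0.6]$, the fast agent's $F_i$ has the starting sign of its own $z_i$ and has modulus at least $0.39-0.061>1/4$. The fast $z_i$ therefore moves toward its target by between $100^{-k}/8$ and $100^{-k}/2$ per step. The distance to cover is between $0.9$ and $1.1$. In $9\cdot100^k$ steps the slow $z_i$ moves by at most $0.045$, so it does stay in the required range. Hence the phase lasts between $100^k$ and $9\cdot100^k$ steps, and ends with an overshoot of at most $0.005$. This proves the claim for $k+1$.

Each agent's stepsizes sum to at least $1$ in each of its fast phases, and their squares sum to at most $9\sum_k100^{-k}$ in total. So Assumption~\ref{as:4} holds, and the ratio of the two stepsizes is even bounded. Yet $E\ge\max_i|z_i|\ge0.4$ at all times.
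\end{example}

Both failures come from one estimate in \cite{lei}, which gives the averaged gradient step the monotonicity constant $\alpha\min_a\eta_a/\sqrt n$. For a common stepsize the correct constant is $\alpha\eta/n$. For unequal coalition averages the step need not be monotone at all, which is why $d$ appears in \eqref{eq:key}.

\section{Conclusion}
Under Assumptions \ref{as:1}--\ref{as:3} and for small stepsizes, inequality \eqref{eq:key} controls the algorithm of \cite{lei} between membership changes. For fixed stepsizes in the range \eqref{eq:step}, convergence to the NE holds exactly when $\chi=0$, and it is then exponential. For diminishing stepsizes satisfying Assumptions \ref{as:4} and \ref{as:5}, it holds under either projection rule. The printed versions of the two theorems are false, while the conservation law and the convergence of the exponential-interval schedule remain valid.

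\appendix
\begin{proof}[\bf Proof of Theorem \ref{thm:mass}]
Consider the total surplus $\sum_{a\in\V_i}(s_a-\hat q_a)$ of a coalition. New agents and new coordinates enter with zero surplus. A departure only moves surplus within the coalition. Update \eqref{eq:S} preserves the total, because $S^+-\hat Q^+=\hat PS-\hat Q$ and $\hat\phi\hat P=\hat\phi$. Hence the total is always zero.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:key}]
Write $\eta=\eta_{\max}$ and $\mu=\alpha/n\le\beta$. Let $x$ be the diagonal of $Y$, which lies in $\Omega$ since $t>t_\iota$. Put $X=\one x^\top$, $G=\hat\phi Q(X)$, and
\[
u=\|X-X^*\|,\qquad b=\|Y-X\|,\qquad r=\|Y^+-PY\|,\qquad \Delta=b+r+c.
\]
Since $PX=X$ and $0\preceq P\preceq I$, both $\|Y^+-X\|$ and $\|Y^+-Y\|$ are at most $b+r$. The Lipschitz condition and Theorem~\ref{thm:mass} give
\begin{equation}\label{eq:lip}
\|S-G\|\le\beta(c+b)\le\beta\Delta,\qquad \|G-G^*\|\le\beta u.
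\end{equation}

\emph{Step 1: the network dissipates $\Delta^2$.}
The map $\Pi$ is the projection onto a closed convex set containing $X^*$, so $\ip{Y^+-PY+HS}{Y^+-X^*}\le0$. Equivalently,
\[
(E^+)^2\le\|PY-X^*\|^2-r^2-2\ip{HS}{Y^+-X^*}.
\]
For $v\in\R^n$ and any $m$, we have $\sum_a(v_a-v_m)^2\le\sum_{a<l}(v_a-v_l)^2=n\|v-\phi v\|^2$. Applied to each column of $Y$, this gives $b^2\le n\|Y-\phi Y\|^2$. By orthogonality,
\[
\|PY-X^*\|^2\le E^2-(1-\sigma^2)\|Y-\phi Y\|^2\le E^2-\gamma b^2.
\]
Applying $I-\hat\phi$ to \eqref{eq:S} gives
\begin{equation}\label{eq:c}
c^+\le\hat\sigma c+\|Y^+-Y\|,
\end{equation}
so $(c^+)^2\le\hat\sigma c^2+(b+r)^2/(1-\hat\sigma)$ by convexity of the square. Combining these bounds with $\gamma b^2+r^2\ge\frac\gamma2(b+r)^2$ yields
\begin{equation}\label{eq:diss}
U^+-U+2\ip{HS}{Y^+-X^*}\le-\frac\gamma4\big[(b+r)^2+(1-\hat\sigma)^2c^2\big]\le-\omega\Delta^2.
\end{equation}

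\emph{Step 2: the game dissipates $u^2$.}
The product $\ip{HS}{Y^+-X^*}$ is the sum of the four left-hand sides below:
\begin{align*}
\ip{H(S-G)}{Y^+-X^*}&\ge-\eta\beta\Delta(u+\Delta),\\
\ip{H(G-G^*)}{Y^+-X}&\ge-\eta\beta u\Delta,\\
\ip{H(G-G^*)}{X-X^*}&\ge(\mu h-\beta d)u^2,\\
\ip{HG^*}{Y^+-X^*}&\ge-\eta\chi\Delta.
\end{align*}
The first two bounds follow from \eqref{eq:lip} and the Cauchy--Schwarz inequality.

In the third, the rows of $G-G^*$ and of $X-X^*$ are constant within each coalition. So each $\eta_a$ may be replaced by its coalition average, which is within $d$ of $h$. The bound then follows from \eqref{eq:lip} and $\ip{G-G^*}{X-X^*}=\ip{g(x)-g(x^*)}{x-x^*}\ge\mu u^2$.

For the fourth, let $Z$ agree with $Y^+$ on $\M$ and with $X$ elsewhere. Every entry $Z_{am}$ lies in $\Omega_m$, so $\ip{HG^*}{Z-X^*}\ge0$ by \eqref{eq:vi}. The remainder $Y^+-Z$ vanishes on $\M$ and has norm at most $\Delta$, which gives the bound.

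\emph{Step 3: absorb the cross terms.}
Substitution into \eqref{eq:diss} gives
\[
U^+\le U-\omega\Delta^2-2(\mu h-\beta d)u^2+4\eta\beta u\Delta+2\eta\beta\Delta^2+2\eta\chi\Delta.
\]
Put $\tau=\eta^2\beta^2/(\mu h)$. Then $\mu h\le\eta\beta\le\tau\le\omega/10$, the last inequality being the hypothesis. By Young's inequality,
\[
4\eta\beta u\Delta\le\mu hu^2+4\tau\Delta^2,\qquad 2\eta\chi\Delta\le\frac\omega4\Delta^2+\frac{4\chi^2\eta^2}\omega.
\]
The resulting coefficient of $\Delta^2$ is at most $6\tau-\frac34\omega\le-\tau\le-\mu h$. Therefore
\[
U^+\le U-\mu h(u^2+\Delta^2)+2\beta du^2+\frac{4\chi^2\eta^2}\omega.
\]
Finally, $U\le(u+b)^2+c^2\le2(u^2+\Delta^2)$ and $u^2=n\|x-x^*\|^2\le nE^2\le nU$. This proves \eqref{eq:key}.

For the variant in Remark~\ref{rem:sharp}, take $X=\phi Y$ instead. Then $b=\|Y-\phi Y\|$, so Step~1 holds with $\gamma=1-\sigma^2$. The third bound of Step~2 follows from monotonicity on $\R^n$. The fourth follows directly from \eqref{eq:vi}, since $G^*$ vanishes off $\M$. Step~3 holds because $u\le E$.
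\end{proof}

\begin{lemma}[Change of units]\label{lem:scale}
Let Assumptions \ref{as:1}--\ref{as:3} hold, let $1\le\theta_i\le\vartheta$, and let $D=\mathrm{blk}\{\sqrt{\theta_i}\,I_{n_i}\}$. Then $(YD^{-1},SD)$ is a trajectory of the algorithm for the costs $f_a(D\,\cdot)$ on $D^{-1}\Omega$, with stepsizes $\eta_a/\theta_i$ for $a\in\V_i$. The new game satisfies Assumption~\ref{as:1} with constants $\alpha$ and $\vartheta\beta$. Its quantities $\chi'$ and $U'$ satisfy $\chi'\le\sqrt\vartheta\,\chi$ and $U/\vartheta^2\le U'\le U$.
\end{lemma}
\begin{proof}
The new gradient matrix at $YD^{-1}$ is $Q(Y)D$. Multiply \eqref{eq:Y} by $D^{-1}$ and \eqref{eq:S} by $D$ on the right. Projection onto an interval commutes with rescaling of that interval. Since $S$ is block diagonal, $HSD^{-1}=(HD^{-2})(SD)$. This proves the first assertion. The new game map is $Dg(D\,\cdot)$, and the bounds follow from $I\preceq D\preceq\sqrt\vartheta\,I$.
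\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:fixed}]
Apply Lemma~\ref{lem:scale} with $\theta_i=\bar\eta_i/h_{\min}$. All coalition averages become $h_{\min}$, and no stepsize increases. By \eqref{eq:step}, Lemma~\ref{lem:key} applies with $d=0$. Iterating it, summing the geometric series, and returning to the original units gives
\begin{equation}\label{eq:iter}
U(t_{\iota+1})\le\vartheta^2\Big(1-\frac{\alpha h_{\min}}{2n}\Big)^{\kappa-1}U(t_\iota+1)+\frac{8n\vartheta^3\chi^2\eta_{\max}^2}{\omega\alpha h_{\min}}.
\end{equation}

It remains to bound the single step at $t=t_\iota$. Put $j=(J+\chi)/\beta$. By \eqref{eq:vi}, $\|\Pi(X^*-HG^*)-X^*\|\le\eta_{\max}\chi$. By Theorem~\ref{thm:mass}, $\|S-G^*\|\le\beta(c+E)+J$. Nonexpansiveness of $\Pi$ and \eqref{eq:S} then give
\[
E^+\le E+\eta_{\max}\beta(c+E+j),\qquad c^+\le c+E+E^++j.
\]
Condition \eqref{eq:step} implies $\eta_{\max}\beta\le\omega/10\le\sqrt\lambda/4\le1/8$. Hence $E^+\le\frac32\sqrt U+\frac14j$, and
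\[
\sqrt{U^+}\le E^++\sqrt\lambda\,c^+\le\tfrac32E^++\tfrac32\sqrt U+\tfrac12j\le4\sqrt U+j.
\]
With \eqref{eq:iter}, this proves \eqref{eq:bound}.

For the last assertion, suppose that $Y\to X^*$ for some fixed positive stepsizes. Inequality \eqref{eq:c} needs no stepsize condition and gives $c\to0$. So $S\to G^*$ by Theorem~\ref{thm:mass}. For $(a,m)\notin\M$, update \eqref{eq:Y} gives $\eta_aS_{am}=(PY-Y^+)_{am}\to0$. Hence $\chi=0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:dim}]
Normalize the constants in Assumption~\ref{as:5} so that $\min_i\theta_i=1$. By Lemma~\ref{lem:scale}, we may then assume that all $\theta_i=1$. Since $h\le\eta_{\max}\le nh$, we have $d\le\xi+o(h)$, $\sum_th(t)=\infty$, and $\eta_{\max}^2/h\le n\eta_{\max}\to0$. So for all large $t$, Lemma~\ref{lem:key} gives
\[
U^+\le\exp\Big(2n\beta\xi-\frac{\alpha h}{4n}\Big)U+\frac{4\chi^2}\omega\eta_{\max}^2.
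\]
Iterating from any large time $s$ yields
\[
\limsup_{t\to\infty}U(t)\le\exp\Big(2n\beta\sum_t\xi(t)\Big)\,\frac{4\chi^2}\omega\sum_{t\ge s}\eta_{\max}(t)^2 .
\]
The right-hand side tends to zero as $s\to\infty$.
\end{proof}

\end{document}
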